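# The Effective Number of Weights in Veto-Based Online Changepoint Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A veto-based monitoring scheme applies several weights to the CUSUM process of regression residuals, and signals a break as soon as one weighted statistic is significant. We ask how many independent tests such a scheme amounts to, and give an explicit answer $N(E)$ for every set $E$ of weight exponents, finite or not. With closed-form critical values, the limiting probability of a false alarm is at most $N(E)$ times the individual level, so no simulation is needed. The constant $N(E)$ is asymptotically exact. If the exponent is chosen freely after seeing the data, the smallest $p$-value multiplied by $(2/e)\ln\ln m$ is asymptotically standard exponential, where $m$ is the training sample size. All the weights can nonetheless be used at once, by multiplying their critical values by one finite constant. We also correct the limit distribution previously stated for schemes that mix light and heavy weights.

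## 1. Introduction

We study the sequential monitoring of the linear regression
$$y_t=\mathbf x_t'\beta_t+\epsilon_t .\tag{1}$$
The coefficients equal $\beta_0$ over a training sample $1\le t\le m$. Up to $T_m$ further observations arrive one at a time, and after each we must decide whether the coefficients have changed.

Following Chu et al. (1996), the usual approach compares the cumulated residuals with a boundary. Horváth et al. (2004) introduce boundaries indexed by a weight exponent $0\le\eta<1/2$, and Horváth et al. (2007) treat $\eta=1/2$. The detection delay depends strongly on $\eta$ (Aue and Horváth, 2004), and the best choice depends on the unknown break date. Ghezzi, Rossi and Trapani (2024, henceforth GRT) add the heavy weights $\eta>1/2$, and propose running several weights together, each with the power to veto the null. Their theory covers a fixed finite list of weights, with a multiplicity correction that must be simulated for each list.

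Horváth and Trapani (2023) remark that the statistics with $\eta<1/2$ and $\eta=1/2$ are asymptotically independent, and so can be combined. In the offline problem, Schwaar (2020) selects the exponent by a plug-in rule. Franke et al. (2021) show how costly it can be to simulate even one quantile when the exponent is near $1/2$.

*The question of interest and our contributions*

The null hypothesis is
$$H_0:\ \beta_t=\beta_0\quad\text{for all } m<t\le m+T_m .\tag{2}$$
All the weighted statistics are functionals of one path, so $J$ of them should count for fewer than $J$ tests. How many do they count for, and what happens if every weight is given a veto? We know of no earlier answer. The bounds of Davies (1977) for tests indexed by a parameter require a smooth Gaussian process in that parameter, which we do not have here.

We make three contributions. First, we define an effective number of weights $N(E)$, and show that it can replace the cardinality of $E$ in a Bonferroni correction. For example, the continuum $[0,0.49]\cup[0.51,1]$ counts for fewer than five tests. We also show that $N(E)$ is the true number of independent tests whenever it is large or the weights are close to $1/2$. Second, we find the limit law of the smallest $p$-value over any sequence of sets of weights whose effective number diverges. Third, we show that the scheme using all the weights has a nondegenerate null limit, and we determine the correction it needs.

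Section 2 sets out the model, Section 3 studies $N(E)$, and Section 4 gives every weight a veto. Section 5 contains a numerical illustration and Section 6 a discussion. Lemmas and proofs are in Appendices A and B.

NOTATION. We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail, and $W$ for a standard Wiener process. The stationary Ornstein–Uhlenbeck process $U(s)=e^{s/2}W(e^{-s})$ has covariance $e^{-|s-s'|/2}$. The letter $K$ denotes a positive absolute constant, not always the same one.

## 2. Model and assumptions

The dimension of $\mathbf x_t$ is fixed, and its first coordinate is $1$. Let $\hat\beta_m$ be the least squares estimator from the training sample, and let $\hat\sigma_m^2$ be a training-sample estimator of the long-run variance $\sigma^2>0$ of the errors.

**Assumption 1.** (i) For some $0<\zeta<1/2$, and for each $m$, there are independent Wiener processes $W_{1,m},W_{2,m}$ such that
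$$\max_{1\le k\le T_m}k^{-\zeta}\Big|\sum_{t=m+1}^{m+k}\epsilon_t-\sigma W_{1,m}(k)\Big|+m^{-\zeta}\Big|\sum_{t=1}^{m}\epsilon_t-\sigma W_{2,m}(m)\Big|=O_P(1).$$
(ii) The coordinates of $\mathbf x_t$ are stationary and ergodic, with $E\mathbf x_t=\mathbf c_1$. Both $\hat\beta_m-\beta_0$ and $m^{-1}\sum_{t\le m}\mathbf x_t-\mathbf c_1$ are $O_P(m^{-1/2})$, and
$$\max_{1\le k\le T_m}k^{-3/4}\Big\|\sum_{t=m+1}^{m+k}(\mathbf x_t-\mathbf c_1)\Big\|=O_P(1).$$
(iii) $\hat\sigma_m^2-\sigma^2=o_P(1/\ln\ln m)$.

**Assumption 2.** $\liminf T_m/m>0$. The integer trimming sequence satisfies $a_m\to\infty$ and $a_m=O(\ln^qm)$ for some $q>0$.

Assumption 1 holds under the weak dependence conditions of GRT, by their Lemmas B.1–B.4 and their Lemma 1 with bandwidth $\lfloor m^{1/4}\rfloor$. Assumption 2 covers their three choices $a_m=\ln\ln m$, $\ln m$ and $\ln^2m$.

Define the detector and its standardised version by
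$$Q(m;k)=\sum_{t=m+1}^{m+k}(y_t-\mathbf x_t'\hat\beta_m),\qquad Z_k=\frac{|Q(m;k)|}{\hat\sigma_m\sqrt{k(1+k/m)}}.\tag{3}$$
We measure time logarithmically. Put $u_k=k/(m+k)$, $s_k=\ln(u_{T_m}/u_k)$ and $L_m=s_{a_m}$, so that $L_m\sim\ln m$. For $\eta\in\mathcal E=[0,1]\setminus\{1/2\}$, always writing $\delta=|\eta-1/2|$, set
$$S_m(\eta)=\begin{cases}\max_{1\le k\le T_m}Z_ke^{-\delta s_k},&\eta<1/2,\\[2pt] \max_{a_m\le k\le T_m}Z_ke^{-\delta(L_m-s_k)},&\eta>1/2.\end{cases}\tag{4}$$

These are the usual statistics. With $g_\eta(m;k)=\hat\sigma_mm^{1/2}(1+k/m)u_k^\eta$, they equal $\max_k|Q(m;k)|/g_\eta(m;k)$ multiplied by $u_{T_m}^{\eta-1/2}$ and $u_{a_m}^{\eta-1/2}$ respectively. The first factor adjusts for the finite horizon, and tends to $1$ if $T_m/m\to\infty$. Under $H_0$, both converge in distribution to
$$\xi_\delta=\sup_{s\ge0}e^{-\delta s}|U(s)|=\sup_{0<u\le1}\frac{|W(u)|}{u^{1/2-\delta}}.$$

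Throughout, $0<\alpha\le1/2$. We consider two families of critical values $c_{\alpha,\delta}$. The *exact* ones, used by GRT, solve $P(\xi_\delta>c_{\alpha,\delta})=\alpha$. The *explicit* ones solve
$$(2+1/\delta)\,\bar\Phi(c_{\alpha,\delta})=\alpha.\tag{5}$$
Unless we say otherwise, results hold for either family.

A *committee* is a nonempty set $E\subset\mathcal E$. Let $D^-$ and $D^+$ be the sets of distances $\delta$ of its members below and above $1/2$. Define
$$b_D(s)=\inf_{\delta\in D}c_{\alpha,\delta}e^{\delta s},\qquad b^\pm=b_{D^\pm},\qquad B_m(s)=\min\{b^-(s),\,b^+(L_m-s)\},\tag{6}$$
with $b_D(s)=\infty$ if $D$ is empty or $s<0$. The veto statistic and the stopping rule with multiplier $C$ are
$$V_m(E)=\sup_{\eta\in E}\frac{S_m(\eta)}{c_{\alpha,\delta}}=\max_{1\le k\le T_m}\frac{Z_k}{B_m(s_k)},\qquad \tau_m=\inf\{k\le T_m:Z_k>CB_m(s_k)\}.\tag{7}$$
When $C=1$, each member votes with its own critical value and no correction is made.

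## 3. The effective number of weights

### 3.1. Asymptotics under the null

**Theorem 1.** *Let Assumptions 1–2 and $H_0$ hold. For every committee $E$,*
$$V_m(E)\overset{\mathcal D}{\to}V(E)=\max\Big\{\sup_{s\ge0}\frac{|U^-(s)|}{b^-(s)},\ \sup_{s\ge0}\frac{|U^+(s)|}{b^+(s)}\Big\},\tag{8}$$
*where $U^-$ and $U^+$ are independent copies of $U$. The limit is finite. Its distribution function is continuous, and strictly increasing wherever it is positive.*

The committee may be infinite and may accumulate at $1/2$. Even for finite committees, (8) differs from Theorem 5 of GRT. They note in their text that light and heavy statistics are asymptotically independent, but their stated limit uses one Wiener process for both. Take $E=\{1/4,3/4\}$ with exact critical values and $T_m/m\to\infty$. Their formula prescribes $C=1$, whereas the limiting size at $C=1$ is $1-(1-\alpha)^2$.

We write
$$\pi_\alpha(E)=P(V(E)>1)$$
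for the limiting size of the uncorrected veto.

### 3.2. The size of a committee

**Definition 1.** For $D\subset(0,\infty)$ let
$$n(D)=\int_0^\infty\sup_{\delta\in D}\delta e^{-\delta s}\,ds,\qquad n(\emptyset)=0.\tag{9}$$
The *effective number of weights* in $E$ is $N(E)=n(D^-)+n(D^+)$.

In information theory, (9) is known as the Shtarkov (1987) integral of the exponential densities with rates in $D$. By Lemma A.1, for $\delta_1<\dots<\delta_J$,
$$n(\{\delta_1,\dots,\delta_J\})=1+\sum_{j<J}\psi\Big(\frac{\delta_{j+1}}{\delta_j}\Big),\qquad \psi(\rho)=(\rho-1)\rho^{-\rho/(\rho-1)}=\max_{0\le A\le1}(A-A^\rho),\tag{10}$$
and for an interval,
$$n([\delta_1,\delta_2])=1+e^{-1}\ln(\delta_2/\delta_1).\tag{11}$$
Thus $N(E)$ never exceeds the cardinality of $E$, and it is finite exactly when $E$ stays away from $1/2$.

**Theorem 2.** *With the explicit critical values, for every committee $E$ and every $\alpha\le1/2$,*
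$$\pi_\alpha(E)\le\alpha N(E).$$

To obtain asymptotic size at most $\alpha_0\le1/2$, it is therefore enough to use (5) with $\alpha=\alpha_0/N(E)$ and $C=1$. For a single weight, Theorem 2 is the classical tangent bound for a concave boundary (see Lerche, 1986, and Roberts and Shortland, 1995). The dependence on the committee is new, and the next result shows that it is the right one.

Let $\lambda=-\ln(1-\alpha)$ for the exact critical values, and $\lambda=\alpha$ for the explicit ones.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there are $\delta_0>0$ and $K_\varepsilon<\infty$ such that, for every committee $E$ and every $\alpha\le1/2$,*
$$(1-\varepsilon)N(E)-K_\varepsilon\le\frac{-\ln(1-\pi_\alpha(E))}{\lambda}\le(1+\varepsilon)N(E)+K_\varepsilon .\tag{12}$$
*If $E\subset[1/2-\delta_0,1/2+\delta_0]$, then (12) holds with $K_\varepsilon=0$.*

With exact critical values, (12) gives
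$$1-\pi_\alpha(E)=(1-\alpha)^{N(E)(1+o(1))}$$
uniformly in $\alpha$, whenever $N(E)\to\infty$ or $E$ shrinks to $1/2$. This is the formula for $N(E)$ independent tests. In the same two regimes, the calibration following Theorem 2 has size tending to $1-e^{-\alpha_0}$, which is $4.88\%$ when $\alpha_0=5\%$.

Contracting $E$ towards $1/2$ leaves $N(E)$ unchanged. Letting $\alpha\to0$ after such a contraction shows that $N(E)$ is the smallest constant with this invariance for which Theorem 2 holds.

The intuition is as follows. Each member spends its false alarm probability over logarithmic time according to a nearly exponential density. All members watch the same path, so the committee spends, at each instant, the largest of their rates. Integrating this largest rate gives (9).

## 4. Giving every weight a veto

Let $p_m(\eta)$ be the $p$-value of $S_m(\eta)$. It is the function $x\mapsto P(\xi_\delta>x)$, or its explicit version $x\mapsto(2+1/\delta)\bar\Phi(x)$, evaluated at $S_m(\eta)$. Put $\delta_m=1/(\ln m\,\ln\ln m)$.

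**Theorem 4.** *Let Assumptions 1–2 and $H_0$ hold. Let $E_m$ be any nonrandom committees such that*
$$N_m=N\big(\{\eta\in E_m:|\eta-1/2|\ge\delta_m\}\big)\to\infty.$$
*Then $N_m\inf_{\eta\in E_m}p_m(\eta)$ converges in distribution to a standard exponential variable. In particular, for all $x>0$,*
$$P\Big(\frac2e\,\ln\ln m\;\inf_{\eta\in\mathcal E}p_m(\eta)\ge x\Big)\to e^{-x}.\tag{13}$$

Formula (13) is a law of Darling–Erdős type in which the extremum runs over the exponent. It quantifies the cost of choosing $\eta$ after seeing the data. Adding an asymptotically valid $p$-value for $\eta=1/2$ does not change the limit.

The correction to the level therefore diverges when $E=\mathcal E$. By Theorem 1, however, the multiplier $C$ stays finite. Let $C_\alpha$ solve $P(V(\mathcal E)>C_\alpha)=\alpha$.

**Theorem 5.** *Let $E=\mathcal E$.*

*(i) $P(V(\mathcal E)\le1)=0$, whereas $P(V(\mathcal E)\le C)>0$ for every $C>1$. As $\alpha\to0$,*
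$$C_\alpha^2=1+(1+o(1))\frac{\ln\ln(1/\alpha)}{\ln(1/\alpha)}.$$

*(ii) Let Assumptions 1–2 hold, and fix $\alpha$ and $C$. Suppose that $\beta_t$ changes from $\beta_0$ to $\beta_0+\mu_m\Delta$ after time $m+k^*$, where $\mathbf c_1'\Delta\ne0$ and $a_m\le k^*\le\min\{m,T_m/2\}$. Put*
$$w_m=\min\{\ln(k^*/a_m),\ln(m/k^*)\},\qquad j_m=|\mu_m|^{-1}\sqrt{k^*\ln(2+w_m)}.$$
*If $j_m=o(k^*)$, then $(\tau_m-k^*)^+=O_P(1+j_m)$.*

The rule with $E=\mathcal E$ and $C=C_\alpha$ has asymptotic size $\alpha$ and requires no choice of weights. At each date, its boundary is $C_\alpha$ times the lowest boundary that any weight offers at that date.

Finite committees do not have this property. At $k\approx\sqrt m$, a committee at distance $\delta$ from $1/2$ compares $Z_k$ with a threshold of at least $m^{\delta/2+o(1)}$, against $O(\sqrt{\ln\ln m})$ for $\mathcal E$.

Boundaries of iterated logarithm order are well known, and can be built by mixing or stitching (Robbins and Siegmund, 1970; Howard et al., 2021). Theorem 5 shows that the standard weights, all run at the same level, already generate one. Their envelope is critical: it is crossed almost surely, while any larger multiple of it is avoided with positive probability.

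## 5. Numerical illustration

The table evaluates (10) and (11). The first three committees are those used by GRT. The last column is the level to insert in (5) for an asymptotic size of at most $5\%$.

| Committee $E$ | Members | $N(E)$ | $0.05/N(E)$ |
|---|---|---|---|
| $\{0.2,0.85\}$ | 2 | 2.00 | 0.0250 |
| $\{0.2,0.3,0.85\}$ | 3 | 2.15 | 0.0233 |
| $\{0.2,0.45,0.65,0.85,0.9\}$ | 5 | 2.93 | 0.0170 |
| $[0,0.45]\cup[0.55,1]$ | $\infty$ | 3.69 | 0.0135 |
| $[0,0.49]\cup[0.51,1]$ | $\infty$ | 4.88 | 0.0102 |

## 6. Conclusions and discussion

The multiplicity of a veto-based scheme is governed by the spread of its weights on the scale $\ln|\eta-1/2|$. An interval of unit length on this scale adds $1/e$ of a test. This yields a closed-form calibration, the exact asymptotic cost of selecting a weight from the data, and a valid scheme that uses all the weights.

Two questions remain. Our size statements concern the limit $m\to\infty$, and we have not studied their finite-sample accuracy. In particular, convergence in (13) is likely to be slow. We also do not know whether the exact critical values satisfy $1-\pi_\alpha(E)\ge(1-\alpha)^{N(E)}$ for all $\alpha$ and $E$. Theorem 3 gives this only asymptotically.

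## A. Preliminary lemmas

Let $h(x)=x\phi(x)$, which decreases on $[1,\infty)$. For a positive continuous function $b$ on an interval $I$, put
$$\Lambda(b;I)=-\ln P(|U|\le b\text{ on }I),\qquad\Lambda(b)=\Lambda(b;[0,\infty)).$$
Integrals without limits are over $[0,\infty)$. We use three published results.

**(R)** (Royen, 2014.) For a centred Gaussian vector, symmetric closed convex sets satisfy $P(A\cap A')\ge P(A)P(A')$. By path continuity, this extends to countable intersections of events $\{|U|\le b\text{ on }I\}$.

**(P)** (Pickands, 1969; Piterbarg, 1996, Section D.) For each $M>0$, the ratio $P(\max_{[0,M/x^2]}U>x)/\bar\Phi(x)$ has a finite limit $H(M)$ as $x\to\infty$. Moreover, $H(M)/M\to1/2$ as $M\to\infty$.

**(L)** (Borell, 1974.) The distribution function of a supremum of absolute values of a separable centred Gaussian process is log-concave.

**Lemma A.1.** *Formulas (10) and (11) hold. The function $n$ is monotone and subadditive, and $n(D)$ is the supremum of $n$ over finite subsets of $D$. For bounded nonempty $D$, it is finite if and only if $\inf D>0$. If $0<\kappa\le d\ln\theta/d\ln\delta\le1$ on an interval containing $D$, then*
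$$\omega(\kappa)\,n(D)\le n(\theta(D))\le n(D),$$
*where $\omega(\kappa)\to1$ as $\kappa\uparrow1$.*

*Proof.* The map $\delta\mapsto\ln\delta-\delta s$ is strictly concave. Hence, as $s$ grows, the maximiser in (9) passes from $\delta_{j+1}$ to $\delta_j$ at $z_j=\ln(\delta_{j+1}/\delta_j)/(\delta_{j+1}-\delta_j)$. Integration gives $1+\sum_j(e^{-\delta_jz_j}-e^{-\delta_{j+1}z_j})$, which is (10). For (11), the integrand is $1/(es)$ on $[1/\delta_2,1/\delta_1]$, and the two outer pieces contribute $1-1/e$ and $1/e$.

Monotonicity and subadditivity are immediate. Approximation by finite subsets follows from monotone convergence along a countable dense subset. The finiteness criterion follows from (11) and $\psi(\infty)=1$.

Finally, $\Psi(x)=\psi(e^x)$ is continuous, positive and increasing on $(0,\infty)$, with $\Psi(x)\sim x/e$ at $0$ and $\Psi(\infty)=1$. Hence $\omega(\kappa)=\inf_{x>0}\Psi(\kappa x)/\Psi(x)\to1$. The last claim now follows by applying (10) to finite subsets. ∎

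The next lemma is the tangent bound. We prove it for completeness.

**Lemma A.2.** *Let $b(s)=\min_{j\le J}c_je^{\delta_js}$, with $c_j\ge1$ and $0<\delta_j\le1/2$. Then*
$$P(|U(s)|>b(s)\text{ for some }s\ge0)\le2\bar\Phi(b(0))+\int h(b)=\int(b+2b')\phi(b).$$

*Proof.* The function $g(u)=\sqrt u\,b(-\ln u)=\min_jc_ju^{1/2-\delta_j}$ is the infimum of the tangents to these powers at rational points. It is thus the decreasing limit on $(0,1]$ of polygons $g_i$, each a minimum of finitely many lines with positive intercepts. Put $b_i(s)=e^{s/2}g_i(e^{-s})\ge b(s)$.

If $W$ first hits $g_i$ at time $u$, then $u$ is also its first hitting time of the line active at $u$, because that line lies above $g_i$. By the Bachelier–Lévy formula, the hitting time of the line $a+a'u$ has density $au^{-3/2}\phi((a+a'u)/\sqrt u)$. Hence $W$ hits $g_i$ in $(0,1]$ with probability at most
$$\int_0^1\frac{g_i-ug_i'}{u^{3/2}}\,\phi\Big(\frac{g_i}{\sqrt u}\Big)du=\int\Big(\frac{b_i}2+b_i'\Big)\phi(b_i)=\frac12\int h(b_i)+\bar\Phi(b_i(0)).$$
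Replacing $b_i$ by $b$ increases the last expression. A path that exceeds $g$ exceeds $g_i$ for all large $i$. Let $i\to\infty$, and add the same bound for $-W$. ∎

Approximations like the following go back to Cuzick (1981) and Hüsler (1990). We need a version that is uniform on the scale of $\Lambda$.

**Lemma A.3.** *Let $b\ge1$ be continuous.*

*(i) On any interval $I$, $\Lambda(b;I)\ge\frac12\int_Ih(b)$.*

*(ii) If $b$ is nondecreasing and $\ln b$ is Lipschitz with constant $\gamma\le1/2$, then $\Lambda(b)\le K\int h(b)$.*

*(iii) For each $\varepsilon>0$ there are $x_0$ and $\gamma_0>0$ with the following property. If $b\ge x_0$, the constant in (i) can be taken as $1-\varepsilon$. If also $\gamma\le\gamma_0$, the constant in (ii) can be taken as $1+\varepsilon$.*

*(iv) For constants $x,l\ge1$, $\Lambda(x;[0,l])\le Kl\,h(x)$.*

*Proof.* For the lower bounds, let $G(x)=\int_0^xdy/\phi(y)$. If $f(\pm x)=0$, the Cauchy–Schwarz inequality gives $f(y)^2\le G(x)\int_0^xf'^2\phi$ for $0\le y\le x$, and likewise on $[-x,0]$. Therefore
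$$\int_{-x}^xf^2\phi\le G(x)\cdot\frac12\int_{-x}^xf'^2\phi .$$
The last factor is the Dirichlet form of $U$ killed on leaving $[-x,x]$. The killed semigroup is self-adjoint on $L^2(\phi)$, so its norm at time $l$ is at most $e^{-l/G(x)}$.

By the Markov property, $|U|$ stays below a step function with levels $x_i$ and step lengths $l_i$ with probability at most $\exp(-\sum_il_i/G(x_i))$. Approximating $b$ from above on compact subintervals gives $\Lambda(b;I)\ge\int_I1/G(b)$. Since $e^{y^2/2}\le e^{xy/2}$ on $[0,x]$, we have $G(x)\le2/h(x)$. Also $G(x)h(x)\to1$ as $x\to\infty$. This proves (i) and the first half of (iii).

For the upper bounds, fix $M\ge1$ and put
$$R_M(x)=\frac{\Lambda(x;[0,M/x^2])}{Mx^{-2}h(x)}.$$
By (P), $\limsup_{x\to\infty}R_M(x)\le2H(M)/M$. The numerator is at most $\Lambda(1;[0,M])<\infty$, so $R_M$ is bounded on $[1,\infty)$.

Define $z_0=0$, $x_i=b(z_i)$ and $z_{i+1}=z_i+M/x_i^2$. Then $z_i\to\infty$, because $b$ is locally bounded. On $[z_i,z_{i+1}]$,
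$$0\le b^2-x_i^2\le x_i^2\big(e^{2\gamma M/x_i^2}-1\big)\le e^{2\gamma M}-1 .$$
Hence, by (R) and stationarity,
$$\Lambda(b)\le\sum_iR_M(x_i)(z_{i+1}-z_i)h(x_i)\le\sup_{x\ge b(0)}R_M(x)\,\exp\Big(\frac{e^{2\gamma M}-1}2\Big)\int h(b).$$
Taking $M=1$ gives (ii). Taking $M$ large, then $x_0$ large and $\gamma_0$ small, completes (iii). For (iv), cover $[0,l]$ by at most $2lx^2$ blocks of length $x^{-2}$. ∎

We now abbreviate $c_\delta=c_{\alpha,\delta}$ and put
$$\theta_\delta=2\delta\ln\frac1{\lambda\delta}.$$
Since $\lambda\delta\le(\ln2)/2<1/e$, the slope $d\ln\theta_\delta/d\ln\delta=1-1/\ln(1/(\lambda\delta))$ lies in $[1/K,1)$. It tends to $1$ as $\delta\to0$, uniformly in $\alpha$.

**Lemma A.4.** *The following hold uniformly in $\alpha\le1/2$ and $D\subset(0,1/2]$.*

*(i) $c_\delta\ge1$, and $c_\delta$ is nonincreasing in $\delta$. The ratios $\delta c_\delta^2/\theta_\delta$ and $h(c_\delta)/(\lambda\theta_\delta)$ lie in $[1/K,K]$, and tend to $1$ as $\delta\to0$.*

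*(ii) $h(c_\delta e^{\delta s})\le K\lambda\theta_\delta e^{-\theta_\delta s/K}$. Consequently $h(b_D(s))\le K\lambda/s$ and $\Lambda(b_D)\le K\lambda n(D)$.*

*(iii) For each $\varepsilon\in(0,1)$ there is $\delta_0>0$ such that, if $D\subset(0,\delta_0]$, both $\int h(b_D)$ and $\Lambda(b_D)$ lie between $(1-\varepsilon)\lambda n(D)$ and $(1+\varepsilon)\lambda n(D)$.*

*Proof.* (i) Monotonicity is clear. The explicit values satisfy $\bar\Phi(c_\delta)\le1/8$, so $c_\delta\ge1$. The exact values are at least $1$ because
$$P(\xi_\delta\le1)\le P\big(\sup\nolimits_{[0,1]}|W|\le1\big)\le(4/\pi)e^{-\pi^2/8}<1/2.$$

Let $r=\bar\Phi(c_\delta)/(\lambda\delta)$. We claim that $1/K\le r\le2$, and that $r\to1$ as $\delta\to0$. In the explicit case $r=1/(1+2\delta)$. In the exact case, $b(s)=c_\delta e^{\delta s}$ has $\Lambda(b)=\lambda$ and $\int h(b)=\bar\Phi(c_\delta)/\delta$, so Lemma A.3(i)–(ii) gives the bounds. These force $c_\delta\to\infty$ as $\delta\to0$, and Lemma A.3(iii) then gives $r\to1$.

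The quantities $-\ln\bar\Phi(c_\delta)$ and $\ln(1/(\lambda\delta))$ both exceed $1$, and differ by $|\ln r|\le K$. Moreover, $c^2/(-2\ln\bar\Phi(c))$ and $h(c)/(c^2\bar\Phi(c))$ are positive and continuous on $[1,\infty)$, and tend to $1$. Part (i) follows.

(ii) Using $e^{2x}-1\ge2x+2x^2$ and $x-c^2x^2\le1/(4c^2)$,
$$h(c_\delta e^{\delta s})=h(c_\delta)\exp\Big\{\delta s-\frac{c_\delta^2}2(e^{2\delta s}-1)\Big\}\le h(c_\delta)\exp\Big\{\frac1{4c_\delta^2}-\delta c_\delta^2s\Big\}.\tag{A.1}$$
With (i), this gives the first bound. Since $h(b_D(s))=\sup_{\delta\in D}h(c_\delta e^{\delta s})$, we get $h(b_D(s))\le K\lambda/s$. By Lemma A.1,
$$\int h(b_D)\le K\lambda\,n(\theta(D))\le K\lambda\,n(D).$$
Lemma A.3(ii) applies, because $\ln b_D$ is nondecreasing and Lipschitz with constant $\sup D$.

(iii) We may assume $n(D)<\infty$, since otherwise the claim follows from the lower bound for finite subsets. Let $f(s)=\sup_{\delta\in D}\theta_\delta e^{-\theta_\delta s}$, and let $o(1)$ refer to $\delta_0\to0$. By Lemma A.1, $\int f=(1+o(1))n(D)$. By (A.1) and (i),
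$$h(b_D(s))\le(1+o(1))\,\lambda f\big((1-o(1))s\big),$$
which gives the upper bound for $\int h(b_D)$.

For the lower bound, fix $M$. If $\theta_\delta s\le M$, then $\delta s=o(1)$, and the equality in (A.1) yields
$$h(c_\delta e^{\delta s})=(1+o(1))\,\lambda\theta_\delta e^{-\theta_\delta s}\quad\text{uniformly over }\theta_\delta s\le M.\tag{A.2}$$
If $\theta_\delta s>M$, then $\theta_\delta e^{-\theta_\delta s}\le e^{-M/2}f(s/2)$. Thus
$$\lambda f(s)\le(1+o(1))h(b_D(s))+\lambda e^{-M/2}f(s/2).$$
Integrating gives $\int h(b_D)\ge(1-2e^{-M/2}-o(1))\lambda\int f$, and $M$ is arbitrary. Lemma A.3(iii) transfers both bounds to $\Lambda(b_D)$. ∎

**Lemma A.5.** *Under Assumptions 1–2 and $H_0$, $\max_{k<a_m}Z_k^2=o_P(\ln\ln m)$. Moreover, there are copies $U_m$ of $U$ such that, for each $\varepsilon>0$, the following holds with probability tending to one. For all $B>0$ with $\ln B$ Lipschitz with constant $1/2$,*
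$$U_m^2\le B^2-\varepsilon\text{ on }[0,L_m]\ \Longrightarrow\ Z_k\le B(s_k)\text{ for }a_m\le k\le T_m\ \Longrightarrow\ U_m^2\le B^2+\varepsilon\text{ on }[0,L_m].$$

*Proof.* Let bars denote training-sample means. The normal equation for the intercept is $\bar{\mathbf x}'(\hat\beta_m-\beta_0)=\bar\epsilon$. Hence, uniformly in $k\le T_m$,
$$\begin{aligned}Q(m;k)&=\sum_{t=m+1}^{m+k}\epsilon_t-k\bar\epsilon-\sum_{t=m+1}^{m+k}(\mathbf x_t-\bar{\mathbf x})'(\hat\beta_m-\beta_0)\\&=\sigma\Big(W_{1,m}(k)-\frac kmW_{2,m}(m)\Big)+O_P\big(k^\zeta+km^{\zeta-1}+k^{3/4}m^{-1/2}\big).\end{aligned}\tag{A.3}$$
For real $k$, define
$$U_m(s_k)=\frac{W_{1,m}(k)-(k/m)W_{2,m}(m)}{\sqrt{k(1+k/m)}}.$$
Its covariance at $j\le k$ is $\sqrt{u_j/u_k}=e^{-|s_j-s_k|/2}$. It is therefore a copy of $U$ on $[0,s_1]$, which we extend to the line.

Put $\nu=\min\{1/2-\zeta,1/8\}$ and $Z_k^0=\hat\sigma_mZ_k/\sigma$. The quantity $\sqrt{k(1+k/m)}$ exceeds each of $k^{1/2}$, $k^{3/4}m^{-1/4}$ and $km^{-1/2}$. So (A.3) gives $Z_k^0-|U_m(s_k)|=O_P((k\wedge m)^{-\nu})$ uniformly in $k$.

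Let $I_k=[s_{k+1},s_k]$ for $k<T_m$, and $I_{T_m}=\{0\}$. The length of $I_k$ is at most $1/k$, so $E\sup_{s\in I_k}|U_m(s)-U_m(s_k)|^4\le Kk^{-2}$. Since $\sum_kk^{4\nu-2}<\infty$,
$$\max_k\sup_{s\in I_k}(k\wedge m)^\nu\big|Z_k^0-|U_m(s)|\big|=O_P(1).\tag{A.4}$$
For $k\ge a_m$ and $s\in I_k$, we have $k\wedge m\ge mu_k\ge a_me^{L_m-s}/(2e)$. By stationarity and the law of the iterated logarithm,
$$\sup_{s\le L_m}e^{-\nu(L_m-s)}(1+U_m^2(s))=O_P(1).$$
Combining these facts,
$$\max_{k\ge a_m}\sup_{s\in I_k}\Big\{\big|(Z_k^0)^2-U_m^2(s)\big|+U_m^2(s)/k\Big\}=O_P(a_m^{-\nu})=o_P(1).\tag{A.5}$$

By Lemma A.3(iv), the maximum of $U^2$ over an interval of length $l$ is $O_P(\ln(2+l))$. Thus $\max_{k\ge a_m}(Z_k^0)^2=O_P(\ln\ln m)$, and Assumption 1(iii) lets us replace $Z_k^0$ by $Z_k$ in (A.5).

The first implication follows by taking $s=s_k$. The second follows because the intervals $I_k$, $k\ge a_m$, cover $[0,L_m]$, and $B^2(s)\ge(1-1/k)B^2(s_k)$ on $I_k$.

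Finally, the points $s_k$ with $k<a_m$ lie in an interval of length $\ln a_m$. Hence (A.4) gives $\max_{k<a_m}Z_k^2=O_P(\ln\ln a_m)=o_P(\ln\ln m)$. ∎

## B. Proofs

Lemma A.4(ii) and $b_D\ge1$ imply $b_D^2(s)\ge2\ln s-K$. Since $s_k\ge L_m$ for $k<a_m$, Lemma A.5 shows that, under $H_0$ and uniformly in $\alpha$ and $E$,
$$\max_{k<a_m}Z_k/B_m(s_k)=o_P(1).\tag{B.1}$$
We also use the elementary inequality
$$h(vx)\le v(2\pi)^{(v^2-1)/2}h(x)^{v^2},\qquad v,x\ge1.\tag{B.2}$$

*Proof of Theorem 1.* Let $v_0=1$ if $E$ accumulates at $1/2$, and $v_0=0$ otherwise. For $v>v_0$ we have $\int h(vb^\pm)<\infty$. In the first case this follows from (B.2) and $h(b^\pm(s))\le K/s$. In the second case $b^\pm$ grows exponentially. Lemma A.3(ii), applied to $vb^\pm(T+\cdot)$, gives
$$P\Big(\sup_{s\ge T}|U(s)|/b^\pm(s)>v\Big)\to0\quad\text{as }T\to\infty,\qquad v>v_0.\tag{B.3}$$
Hence $V(E)$ is finite.

Let $F$ be its distribution function. Each event $\{|U|\le vb^\pm\text{ on }[0,T]\}$ has positive probability, so (R) and (B.3) give $F>0$ on $(v_0,\infty)$. By (L), $F$ is continuous there. It is also strictly increasing there, because $\ln F$ is concave, negative and tends to $0$.

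Further, $F(v_0)=0$. This is trivial if $v_0=0$. If $v_0=1$, then $n(D^\pm\cap(0,\delta_0])=\infty$ for at least one sign, and Lemma A.4(iii) gives $\Lambda(b^\pm)=\infty$ for that sign. So $F$ is continuous everywhere.

Since $B_m\ge1$, Lemma A.5 and (B.1) reduce the convergence claim to showing that
$$Y_m=\max\Big\{\sup_{0\le s\le L_m}\frac{|U(s)|}{b^-(s)},\ \sup_{0\le s\le L_m}\frac{|U(L_m-s)|}{b^+(s)}\Big\}\overset{\mathcal D}{\to}V(E).$$
For fixed $T$, the processes $U(\cdot)$ and $U(L_m-\cdot)$ on $[0,T]$ are jointly Gaussian. Each has the law of $U$, and their cross-covariance tends to zero. They therefore converge jointly in $C[0,T]^2$ to independent copies.

This proves the convergence when both suprema are restricted to $[0,T]$. The restricted limit has no atom in $(0,\infty)$, by (L). Letting $T\to\infty$ and using (B.3) gives $P(Y_m\le v)\to F(v)$ for $v>v_0$. The case $v\le v_0$ follows by monotonicity. ∎

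*Proof of Theorem 2.* It suffices to show that $|U|$ exceeds $b=b_D$ with probability at most $\alpha n(D)$. Since $b_D$ is a decreasing limit of envelopes of finite subsets, we may take $D$ finite. Then $\ln b$ is a concave polygon. Discard the weights that do not supply one of its sides. This leaves $b$ unchanged and does not increase $n(D)$.

Let the remaining distances be $\delta_1<\dots<\delta_J$, with critical values $c_j$. Then $b(s)=c_je^{\delta_js}$ on $[z_j,z_{j-1}]$, where $0=z_J<\dots<z_1<z_0=\infty$. Put $x_j=b(z_j)$, $x_0=\infty$ and $v_j=2+1/\delta_j$, so that $v_j\bar\Phi(c_j)=\alpha$.

On the $j$-th side, $b+2b'=v_jb'$. The bound of Lemma A.2 therefore equals
$$\sum_{j=1}^Jv_j\big[\bar\Phi(x_j)-\bar\Phi(x_{j-1})\big]=\alpha+\sum_{j<J}(v_j-v_{j+1})\bar\Phi(x_j)=\alpha\Big[1+\sum_{j<J}(A_j-A_j')\Big],$$
where
$$A_j=\frac{\bar\Phi(x_j)}{\bar\Phi(c_j)}\in(0,1],\qquad A_j'=\frac{\bar\Phi(x_j)}{\bar\Phi(c_{j+1})}.$$

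The function $\Gamma(y)=-\ln\bar\Phi(e^y)$ is convex, because $-\ln\bar\Phi$ is increasing and convex. Put $y=\ln x_j$, $a=\delta_jz_j$ and $\rho=\delta_{j+1}/\delta_j$. Sides $j$ and $j+1$ meet at $z_j$, so $\ln c_j=y-a$ and $\ln c_{j+1}=y-\rho a$. By convexity,
$$-\ln A_j'=\Gamma(y)-\Gamma(y-\rho a)\le\rho\,[\Gamma(y)-\Gamma(y-a)]=-\rho\ln A_j .$$
Hence $A_j-A_j'\le A_j-A_j^\rho\le\psi(\rho)$, and (10) completes the proof. ∎

*Proof of Theorem 3.* By (8),
$$-\ln(1-\pi_\alpha(E))=\Lambda(b^-)+\Lambda(b^+).$$
Take $\delta_0<1/2$ from Lemma A.4(iii). Split $D=D^\pm$ into $D'=D\cap(0,\delta_0]$ and $D''=D\setminus D'$. By monotonicity and (R),
$$\Lambda(b_{D'})\le\Lambda(b_D)\le\Lambda(b_{D'})+\Lambda(b_{D''}).$$
By Lemma A.4, $\Lambda(b_{D'})$ lies between $(1-\varepsilon)\lambda n(D')$ and $(1+\varepsilon)\lambda n(D')$, and $\Lambda(b_{D''})\le K\lambda n(D'')$. Also
$$n(D)-n(D'')\le n(D')\le n(D),\qquad n(D'')\le1+e^{-1}\ln\frac1{2\delta_0}.$$
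This gives (12). When $D''$ is empty on both sides, no additive constant arises. ∎

*Proof of Theorem 4.* Fix $x>0$ and put $\alpha=x/N_m$, so that $\lambda\sim x/N_m\to0$. Then
$$\{N_m\inf\nolimits_{E_m}p_m\ge x\}=\{V_m(E_m)\le1\}.$$
By (11), $N_m=O(\ln\ln m)$, and hence
$$\theta_{\delta_m}L_m\to2.\tag{B.4}$$
Fix $\varepsilon\in(0,1)$. Take $\delta_0$ as in Lemma A.4(iii), with $2\delta_0\le\min\{\gamma_0,1/2\}$. By (B.1), the dates $k<a_m$ can be ignored.

Weights with $\delta>\delta_0$ can also be ignored. Their statistics are bounded by $\max_\pm S_m(1/2\pm\delta_0)=O_P(1)$, while their critical values are at least $c_{\alpha,1/2}\to\infty$.

So can weights with $\delta<\delta_m$, whose boundaries are at least $c_{\delta_m}$. By Lemmas A.5, A.3(iv) and A.4(i), the probability that one of them casts a veto is at most
$$KL_m\,h\Big(\sqrt{c_{\delta_m}^2-1}\Big)+o(1)\le K\lambda\theta_{\delta_m}L_m+o(1)\to0.$$

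We may therefore assume that $D^\pm\subset[\delta_m,\delta_0]$, with $n(D^-)+n(D^+)=N_m+O(1)$. By Lemma A.5, the probability of no veto lies between $e^{-\Lambda_-}-o(1)$ and $e^{-\Lambda_+}+o(1)$, where
$$\Lambda_\pm=\Lambda\Big(\sqrt{B_m^2\pm2\varepsilon};\,[0,L_m]\Big).$$
Note that $\inf B_m\to\infty$.

The logarithms of $\sqrt{(b^\pm)^2-2\varepsilon}$ are eventually Lipschitz with constant $2\delta_0$. Also $h(\sqrt{y^2-2\varepsilon})\le e^\varepsilon h(y)$. Hence (R) and Lemmas A.3(iii) and A.4(iii) give
$$\Lambda_-\le(1+\varepsilon)e^\varepsilon\sum_\pm\int h(b^\pm)\le(1+\varepsilon)^2e^\varepsilon x+o(1).$$

In the other direction, $h(\sqrt{y^2+2\varepsilon})\ge e^{-\varepsilon}h(y)$. Use $B_m(s)\le b^-(s)$ on the first half of $[0,L_m]$, and $B_m(s)\le b^+(L_m-s)$ on the second half. Lemma A.3(iii) gives
$$\Lambda_+\ge(1-\varepsilon)e^{-\varepsilon}\sum_\pm\int_0^{L_m/2}h(b^\pm).$$
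By Lemma A.4(ii) and (B.4), for large $m$,
$$\int_{L_m/2}^\infty h(b^\pm)\le K\lambda\int_{L_m/2}^\infty\sup_{\theta\ge1/L_m}\theta e^{-\theta s/K}ds=K\lambda\int_{1/2}^\infty\sup_{\theta\ge1}\theta e^{-\theta s/K}ds\to0.$$
Thus $\Lambda_+\ge(1-\varepsilon)^2e^{-\varepsilon}x-o(1)$. Letting $\varepsilon\to0$ proves the first claim. For $E_m=\mathcal E$, formula (11) gives
$$N_m=2+\frac2e\ln\frac1{2\delta_m}\sim\frac2e\ln\ln m,$$
and (13) follows. ∎

*Proof of Theorem 5.* Write $b=b_{(0,1/2]}$.

(i) The first two claims were shown in the proof of Theorem 1. The constant $C_\alpha$ solves $2\Lambda(C_\alpha b)=-\ln(1-\alpha)$. By Lemma A.3, for $C\ge1$, $\Lambda(Cb)$ is within constant factors of $\int h(Cb)$. Put $\ell=\ln(1/\alpha)$ and $C^2=1+\kappa$, with $\kappa=x\ln\ell/\ell$ for a fixed $x>0$. It suffices to show that $\alpha^{-1}\int h(Cb)$ tends to $0$ if $x>1$, and to $\infty$ if $x<1$.

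Since $\theta_\delta\le\theta_{1/2}\le2\ell$, Lemma A.4(ii) gives $h(b(s))\le K\alpha\min\{\ell,1/s\}$. By (B.2), for small $\alpha$,
$$\alpha^{-1}\int h(Cb)\le K\alpha^\kappa\ell^\kappa(1+1/\kappa)=\ell^{1-x+o(1)}.$$
This settles the case $x>1$.

For $s\ge1$, put $z=\ln(s/\alpha)$, $\delta=1/(sz)$ and $y=c_\delta e^{\delta s}\ge b(s)$. As $\alpha\to0$, uniformly in $s\ge1$, we have $\delta\to0$ and $\theta_\delta s\to2$. Lemma A.4(i) then gives $y^2\sim2z$, and (A.2) gives $h(y)\sim2e^{-2}\alpha/s$. So, for each $\varepsilon>0$ and all small $\alpha$,
$$h(Cb(s))\ge h(Cy)\ge h(y)e^{-\kappa y^2/2}\ge K^{-1}(\alpha/s)^{1+(1+\varepsilon)\kappa}.$$
Integrating over $s\ge1$ gives $\alpha^{-1}\int h(Cb)\ge\ell^{1-(1+\varepsilon)x+o(1)}$. This settles the case $x<1$.

(ii) Fix $M$ and put $k=k^*+\lceil M(1+j_m)\rceil$. For large $m$ we have $k\le2k^*\le T_m$. Then $s_k\le\ln(2m/k^*)$ and $L_m-s_k\le\ln(2k^*/a_m)$, so
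$$B_m(s_k)\le b(w_m+\ln2).$$
Choosing $\delta=1/(2+s)$ in (6) and using Lemma A.4(i) gives $b^2(s)=O(\ln(2+s))$. Hence $B_m(s_k)=O(\sqrt{\ln(2+w_m)})$, with a constant that does not depend on $M$.

The detector $Q(m;k)$ equals its null version plus $\mu_m\sum_{t=m+k^*+1}^{m+k}\mathbf x_t'\Delta$. The null version is $O_P(\sqrt{k^*})$ by (A.3). By stationarity and the ergodic theorem, the sum has modulus at least $(k-k^*)|\mathbf c_1'\Delta|/2$ with probability tending to one as $M\to\infty$, uniformly in $m$. On that event, since $k(1+k/m)\le6k^*$,
$$Z_k\ge\frac{M|\mathbf c_1'\Delta|}{5\hat\sigma_m}\sqrt{\ln(2+w_m)}-O_P(1).$$
Therefore $\lim_{M\to\infty}\limsup_{m\to\infty}P(\tau_m>k)=0$. ∎
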